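# Tight Bounds on the Conservatism of Receding Horizon Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the terminal constraints with which Ding, Lazar and Belta enforce a linear temporal logic formula in receding horizon control. We ask what these constraints exclude on a *correct* plant, one whose trajectories all satisfy the formula already. The horizon is arbitrary, and the Büchi automaton may depend on the formula and on a bound $k$ on the number of plant states, but not on the plant. Some automaton excludes nothing on all correct plants if and only if the formula has a deterministic Büchi automaton. For every other fixed formula, excluding nothing takes $\Theta(k\log^{d-1}k)$ automaton states, where $d\ge1$ is determined by the parity index of the formula. With the best automaton of $m$ states, for $m$ above a constant, the best allowed trajectory collects in the worst case a fraction $\Theta(\min\{1,m/k\})$ of the optimal reward. Even when a deterministic Büchi automaton exists, a constant fraction can require doubly exponentially many states. The negative results hold for every controller with finite preview that guarantees the formula by following an accepting run of the automaton.

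## I. Introduction

This paper is concerned with the cost of guaranteeing a linear temporal logic (LTL) formula while collecting time-varying rewards on a finite deterministic system. The controller of [1], which extends [2], translates the formula into a nondeterministic Büchi automaton and plans on its product with the plant. Constraints on an energy function force repeated visits to accepting states. Related controllers were developed in [3], [4].

The method applies to all of LTL, and its constraints are described as non-conservative [1, Remark IV.5]. It is natural to test this description on plants that need no supervision. If every trajectory of the plant satisfies the formula, then any trajectory that the constraints forbid is forbidden needlessly. One might expect a long horizon to remove all such restrictions.

We show that this expectation fails, and we determine by how much. The relevant parameter is an index $d\geq 0$ of the formula, which is zero exactly for the *recurrence* formulas, those with a deterministic Büchi automaton. In the following, the automaton is chosen before the plant, and $k$ bounds the size of the plant.

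1. Excluding no trajectory of a correct plant takes $O(1)$ automaton states if $d=0$, and $\Theta(k\log^{d-1}k)$ states otherwise (Thm. IV.3).
2. If $d\geq1$ and $m$ is above a constant, the best $m$-state automaton retains a worst-case share $\Theta(\min\{1,m/k\})$ of the reward, even with the best horizon (Thm. IV.6).
3. There are recurrence formulas of size $O(n)$ for which a share $\varepsilon$ on correct plants with $2^n$ states requires $2^{\varepsilon2^{n-1}}$ automaton states (Thm. IV.7).

The constants in 1 and 2 depend on the formula. The positive results concern the trajectories that the constraints allow. The negative results also apply to other energy functions, to growing horizons and to controllers with unlimited memory.

The closest earlier results concern safety monitors for parity conditions. Permissive finite monitors appear in [8]. Monitors that allow all paths of every correct $k$-vertex graph correspond to universal trees, whose size is known to be quasi-polynomial [9]–[11]. We borrow two ideas from this work: the counter of Lemma IV.2 is the known recursive construction, and the count in Thm. III.4 is a closed form of the recursion in [10]. These bounds do not settle our question. A safety monitor for the constraints contains the horizon as a timer, so a lower bound on its size says nothing about the automaton once the horizon is large. Our bounds are on the automaton alone, hold for every formula, and measure the lost reward. Safety approximations that retain all short lassos are studied in [12]. Item 3 uses the set-storing idea behind the lower bound for deterministic automata in [13], but it applies to nondeterministic ones.

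## II. Problem Formulation and Approach

A *plant* is a finite non-blocking transition system $\mathcal T=(Q,q_0,\Delta,\omega,\Pi,h)$, with positive transition weights $\omega$ and observation map $h:Q\to2^\Pi$. It is *correct* for an LTL formula $\phi$ if all its trajectories from $q_0$ satisfy $\phi$.

Let $\mathcal B$ be a Büchi automaton for $\phi$. The product $\mathcal P=\mathcal T\times\mathcal B$ has a transition $(q,s)\to(q',s')$ when $(q,q')\in\Delta$ and $\mathcal B$ can move from $s$ to $s'$ on $h(q)$. A trajectory of $\mathcal P$ is thus a trajectory of $\mathcal T$ together with a run of $\mathcal B$ on its observations.

The energy $V(p)$ is the weighted distance from $p$ to the largest self-reachable set of accepting states. We use two properties of it [1, Def. III.3 and Thm. III.4]. States of zero energy are accepting. Along an accepting trajectory, the energy is finite everywhere and is zero at every accepting state.

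At time $t$, the controller of [1] chooses a *plan*, that is, a path $p_{1|t}\ldots p_{N|t}$ continuing from $p_t$. It then moves to $p_{t+1}=p_{1|t}$. Initially $V(p_0)<\infty$ is required. For $t\ge1$ the constraint is as follows.

- **Case 1.** If $V(p_t)>0$ and the previous plan has no state of zero energy, then $V(p_{N|t})<V(p_{N|t-1})$.
- **Case 2.** If $V(p_t)>0$ and the first state of zero energy in the previous plan has index $i$, then $V(p_{i-1|t})=0$.
- **Case 3.** If $V(p_t)=0$, then $V(p_{N|t})<\infty$.

**Definition II.1 (Admitted trajectories and share).** A trajectory of $\mathcal P$, and its projection onto $\mathcal T$, is *admitted* at horizon $N$ if it results from an infinite sequence of plans obeying these constraints.

For a finitely supported reward process $\mathcal R:Q\times\mathbb N\to[0,\infty)$, the reward of $q_0q_1\ldots$ is $\sum_t\mathcal R(q_t,t)$. The *share* of a set of trajectories is the infimum, over $\mathcal R$ with positive optimum, of the best reward in the set divided by the best reward of any trajectory of $\mathcal T$. The empty set has share zero.

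**Problem II.2.** Given $\phi$, determine the following quantities.

- $m_\phi(k)$ is the least size of a Büchi automaton for $\phi$ such that, on each correct plant with at most $k$ states, some horizon admits all trajectories.
- $\rho_\phi(m,k)=\sup_{\mathcal B}\inf_{\mathcal T}\sup_N(\text{share of the admitted trajectories})$. Here $\mathcal B$ ranges over automata for $\phi$ with at most $m$ states, and $\mathcal T$ over correct plants with at most $k$ states. The value is $1$ if there is no such plant.

A parity automaton assigns a priority to each state. It accepts when the largest priority seen infinitely often is even.

**Definition II.3 (Index).** The index $d(\phi)$ is the least $d\ge0$ such that $\phi$ has a deterministic parity automaton with priorities in $\{1,\ldots,2d+2\}$.

We fix such an automaton $\mathcal D$, complete and with priority map $\chi$. Index zero means that $\mathcal D$ is a deterministic Büchi automaton. We use the following classical characterization.

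**Theorem II.4 (Landweber [5], Wagner [6]; see [7]).** For $d\ge1$, we have $d(\phi)\ge d$ if and only if there are nonempty words $u,c_0,\ldots,c_{2d-1}$ over $2^\Pi$ such that, for all sequences of indices,
$$u\,c_{i_1}c_{i_2}\cdots\models\phi\iff\limsup_a i_a\text{ is even}.\tag{1}$$

Our approach is to build correct plants from these words and to let the plant wait for a long time in loops that spell $c_0$. The automaton must accept during each wait, although it cannot tell whether the wait will end. Sec. III turns this into a count of its states, and Sec. IV derives the bounds.

## III. A Tool for Counting the States of the Automaton

We first describe the constraints in terms of the time between accepting states.

**Lemma III.1 (Gaps).** Let $n$ be the number of states of $\mathcal P$.

1. For each $t\geq0$, an admitted trajectory is accepting at one of the times $t+1,\ldots,t+N+n$.
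2. A trajectory of $\mathcal P$ that, for each $t\geq0$, is accepting at one of the times $t+1,\ldots,t+N$ is admitted at horizon $N$.

*Proof.* 1) Suppose that the energy is positive at all these times. Once Case 2 applies, the index of the first zero in the plan decreases at every step, so zero energy is reached within $N-1$ steps. Hence Case 1 applies at times $t+1,\ldots,t+n+1$. The terminal energies then take $n+2$ distinct values, which is impossible.

2) Use the actual next $N$ states as the plan. Every plan contains a zero, so Case 1 never applies. Case 2 holds because each plan extends the shifted previous one. Case 3 holds because all energies are finite. ∎

The lower bounds need only a weak consequence of part 1.

**Definition III.2 (Timely set).** A set of runs of $\mathcal B$, or of trajectories of $\mathcal P$, is *timely* if for every $t$ there is $t'>t$ such that each member is accepting at some time in $(t,t']$.

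The admitted trajectories are timely for every horizon and all weights. The notion is much more general.

**Lemma III.3 (Other controllers).** Suppose that a controller produces an accepting trajectory of $\mathcal P$ for every $\{0,1\}$-valued reward process, and chooses each state after seeing finitely many reward values, past or future. Then these trajectories form a timely set.

*Proof.* Fix $t$. For $t''>t$, the reward processes for which $p_{t''}$ is accepting form an open subset of the compact space $\{0,1\}^{Q\times\mathbb N}$. These sets cover the space, so finitely many of them do. ∎

All reward processes in our lower bounds are $\{0,1\}$-valued, so the bounds apply to these controllers too.

For the rest of this section, let $d=d(\phi)\ge1$, fix words satisfying (1), and let $\mathcal B$ have $m$ states. We call the words $c_i$ *blocks*.

The *block graph* $\mathcal H$ has as vertices the states that $\mathcal B$ can reach by reading $u$ and finitely many blocks. It has an edge from $s$ to $s'$ with label $i$ if $\mathcal B$ has a path from $s$ to $s'$ reading $c_i$. The edge is *marked* if some such path visits an accepting state after its start.

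For $0\le j<d$, the *level-$j$ components* are the strongly connected components of the subgraph with labels at most $2j$. The only level-$d$ component is the whole vertex set $H$. These partitions are nested. A level-$0$ component is *live* if it contains both ends of a marked edge with label $0$. Let $\mu\le m$ be the number of live components.

To each level-$j$ component $C$ we assign a set $\Lambda(C)$ of $j$-tuples of positive integers. At level $0$, it consists of the empty tuple if $C$ is live, and is empty otherwise. At level $j\ge1$,
$$(\delta_1,\ldots,\delta_j)\in\Lambda(C)$$
means that at least $\delta_j$ level-$(j-1)$ components $C'\subseteq C$ have $(\delta_1,\ldots,\delta_{j-1})\in\Lambda(C')$.

**Theorem III.4 (Properties of the block graph).**

1. $|\Lambda(H)|=\mu$.
2. Let $1\le j\le d$, and let $C$ be a level-$(j-1)$ component with $\Lambda(C)\neq\emptyset$. No walk from $C$ to $C$ has largest label $2j-1$.
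3. Suppose that a run reads $u$ and then blocks. Let $t_0<\cdots<t_m$ be block boundaries between which it reads only $c_0$, and suppose that it is accepting at some time in each $(t_{a-1},t_a]$. Then it is in a live component at one of the times $t_a$.

*Proof.* 1) For a fixed $(j-1)$-tuple, the number of its extensions in $\Lambda(C)$ equals the number of components $C'\subseteq C$ whose set contains it. Summing over tuples gives $|\Lambda(C)|=\sum_{C'}|\Lambda(C')|$. The claim follows by induction on the level.

2) The component $C$ contains a live component, and it is strongly connected by labels at most $2j-2$. A walk as described could therefore be closed inside $C$ through a marked edge. Repeating this closed walk forever gives an accepting run on a word whose largest recurring label is $2j-1$. This contradicts (1).

3) Two of the $m+1$ states coincide. Between them lies a closed walk with all labels $0$ that contains a marked edge. ∎

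## IV. Main Results: Limits of the Energy Constraints

### A. Automata that exclude no trajectory

Let $d\ge1$. For $\delta=(\delta_1,\ldots,\delta_d)$, we define rooted labelled graphs $G_0,\ldots,G_d$.

- $G_0$ is a single vertex with a loop labelled $0$.
- $G_j$ consists of $\delta_j$ copies of $G_{j-1}$ in a row. An edge labelled $2j-1$ leads from the root of each copy to the root of the next.
- If $j<d$, an edge labelled $2j$ leads from the last root back to the first. In all cases, the first root is the root of $G_j$.

Call a labelled graph *even* if the largest label of every closed walk is even. The graph $G_d$ is even. Indeed, a walk with largest label $2j-1$ stays in one copy of $G_j$ and moves strictly forward in its row. By induction, $G_d$ has at most $(d+1)\delta_1\cdots\delta_d$ edges.

The plant $\mathcal T_\delta$ spells $u$ and then follows $G_d$ from the root, spelling $c_i$ on each edge labelled $i$. It has one state for each letter position of $u$ and of each edge. By (1), it is correct. Its size is at most
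$$|u|+(d+1)\,\delta_1\cdots\delta_d\,\max_i|c_i|.\tag{2}$$

**Lemma IV.1 (Nested loops).** Suppose that every finite path of $\mathcal T_\delta$ from its initial state is followed by some member of a timely set. Then $\delta\in\Lambda(H)$.

*Proof.* We define a walk in $G_d$ by its labels. Let $W_0$ be a *wait*, that is, a sequence of zeros whose length is chosen below. Let $U_j$ consist of $\delta_j$ copies of $W_{j-1}$, separated by the label $2j-1$. Put
$$W_j=\big(U_j\,(2j)\big)^m\quad(1\le j<d),\qquad W_d=U_d.$$
For $j<d$, the word $W_j$ describes a closed walk at the root of $G_j$. Hence $W_d$ describes a walk from the root of $G_d$.

Choose the lengths of the waits in $W_d$ from left to right. By timeliness, each can be made long enough to contain times $t_0<\cdots<t_m$ as in Thm. III.4(3), for all members of the set at once. Take a member that follows the resulting path of $\mathcal T_\delta$, and consider its walk in $\mathcal H$.

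We claim that, on each occurrence of $W_j$, this walk visits a level-$j$ component $C$ with $(\delta_1,\ldots,\delta_j)\in\Lambda(C)$. For $j=0$, this is Thm. III.4(3).

Let $1\le j<d$. Two of the $m+1$ vertices at the boundaries of the $m$ rounds coincide. Thus the walk on some occurrence of $U_j$ lies within one level-$j$ component $C$. For $j=d$, the same holds with $C=H$.

By induction, each copy of $W_{j-1}$ in this occurrence visits a level-$(j-1)$ component inside $C$ whose set contains $(\delta_1,\ldots,\delta_{j-1})$. The walk between any two of these visits has largest label $2j-1$. By Thm. III.4(2), the $\delta_j$ components are distinct. This proves the claim, and the case $j=d$ is the lemma. ∎

The upper bound uses the following counter, which comes from the theory of universal trees [9]–[11]. We include a proof for completeness.

**Lemma IV.2 (Counter).** For $\ell\ge1$ and $j\ge0$, there is a deterministic automaton $A(\ell,j)$ over $\{0,\ldots,2j\}$, with a partial transition function, such that:

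1. every infinite sequence on which it does not block has even limit superior;
2. it does not block on any walk in an even graph with fewer than $2^\ell$ vertices and labels at most $2j$.

It has one state if $j=0$, and at most $2^\ell\ell^{j-1}$ states if $j\ge1$.

*Proof.* Let $Z_0$ be the empty list, and let $Z_\ell$ be the list $Z_{\ell-1},\ell,Z_{\ell-1}$. Positive integers $n_1,\ldots,n_s$ with sum below $2^\ell$ can be assigned, in order, to distinct entries $z_1,\ldots,z_s$ of $Z_\ell$ with $n_a<2^{z_a}$. To see this, take the largest $a$ with $n_1+\cdots+n_{a-1}<2^{\ell-1}$. Assign $n_a$ to the middle entry and recurse on both sides.

Let $A(\ell,0)$ be one state with a loop. For $j\geq1$, let $A(\ell,j)$ be a row of copies of $A(z,j-1)$, one for each entry $z$ of $Z_\ell$. It starts in the first copy, and always enters a copy at its initial state.

- The label $2j$ restarts the first copy.
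- The label $2j-1$ advances to the next copy.
- A lower label is passed to the current copy. If that copy would block, the automaton advances instead.

The automaton blocks when it must advance from the last copy. Since $z$ occurs $2^{\ell-z}$ times in $Z_\ell$, the size bound follows by induction.

For part 1, either $2j$ occurs infinitely often, or the run eventually remains in one copy and induction applies.

For part 2, it suffices to consider a walk without the label $2j$. It passes through distinct strongly connected components $C_1,\ldots,C_s$ of the graph with those edges removed. Each $C_a$ is even and has labels at most $2j-2$. Assign the sizes $|C_a|$ to copies as above.

When the walk enters $C_a$, the automaton is either before the copy assigned to $C_a$ or at its initial state. It cannot pass that copy while the walk is in $C_a$, by induction on $j$. The edge to $C_{a+1}$ advances it by at most one copy, which preserves the invariant. ∎

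For a correct plant with at most $k$ states, let $\Gamma$ be the reachable part of $\mathcal T\times\mathcal D$. It is non-blocking and has at most $K=k|\mathcal D|$ vertices. The largest priority of each closed walk in $\Gamma$ is even, since the walk can be reached and repeated forever.

**Theorem IV.3 (Size of the automaton).** Let $d=d(\phi)$. If $d=0$, then $m_\phi(k)\le|\mathcal D|$ for all $k$. If $d\ge1$, then, as $k\to\infty$,
$$m_\phi(k)=\Theta\big(k\log^{d-1}k\big).$$
The upper bounds are attained with horizon $k|\mathcal D|+1$. The lower bound remains true if the admitted trajectories are replaced by any timely set, chosen separately for each plant.

*Proof.* For the lower bound, let $L=\lfloor(k-|u|)/((d+1)\max_i|c_i|)\rfloor$. By (2) and Lemma IV.1, $\Lambda(H)$ contains every $d$-tuple with product at most $L$. We count only tuples whose first $d-1$ entries are at most $L^{1/d}$. For $L\geq 2$, Thm. III.4(1) gives
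$$m\ \ge\sum_{\delta_1,\ldots,\delta_{d-1}\le L^{1/d}}\left\lfloor\frac L{\delta_1\cdots\delta_{d-1}}\right\rfloor\ \ge\ \frac L2\left(\frac{\ln L}d\right)^{d-1}.$$

For the upper bound, let $\ell=\lfloor\log_2K\rfloor+1$. Run $\mathcal D$ together with $A(\ell,d)$. Whenever $\mathcal D$ enters a state $s$, give the counter the label $\max\{\chi(s)-2,0\}$. Declare a state accepting if $\chi(s)\ge2$.

On an accepted word, the largest recurring priority is at least $2$. By Lemma IV.2(1), it is even. Hence only words satisfying $\phi$ are accepted. If $d=0$, this automaton is $\mathcal D$. Otherwise, add a disjoint copy of a fixed Büchi automaton for $\phi$ to obtain exactly the language of $\phi$. The size is as claimed.

With these labels $\Gamma$ is even, so the counter never blocks on a correct plant. Any $K+1$ consecutive vertices of a walk in $\Gamma$ contain a closed walk, and hence a priority of at least $2$. Lemma III.1(2) now admits every trajectory. ∎

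### B. The reward that the constraints retain

Lemma IV.1 excludes a finite path, so unit rewards along that path already give a share below one. We now show that a small automaton loses a large part of the reward.

**Lemma IV.4 (A one-way plant).** Let $d(\phi)\ge1$ and $L\ge1$. There is a correct plant with at most $|u|+L(|c_0|+|c_1|)$ states on which, for every automaton for $\phi$, every timely set has share at most $\mu/L$.

*Proof.* The plant spells $u$ and then passes through a row of $L$ loops spelling $c_0$, joined by one-way paths spelling $c_1$. It is correct by (1).

Fix $W\geq1$. We place $W$ unit rewards on the first state of each loop, at successive times and one loop after another. We choose the times in increasing order, so that one trajectory collects all $LW$ rewards. We also space them so widely that every member of the timely set is accepting between any two consecutive reward times.

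Suppose that a member collects more than $m$ rewards on a loop. It remains on this loop between those rewards. By Thm. III.4(3), it visits a live component there. By Thm. III.4(2), different loops give different live components. Thus at most $\mu$ loops yield more than $m$ rewards, and the total is at most $\mu W+Lm$. Divide by $LW$ and let $W\to\infty$. ∎

**Lemma IV.5 (A matching automaton).** For every $J\ge1$, there is a Büchi automaton for $\phi$ with at most $|\mathcal D|(d+2)(J+5)$ states and the following property. On every correct plant with at most $k$ states, the supremum over $N$ of the share of the admitted trajectories is at least $1/\lceil K/J\rceil$, where $K=k|\mathcal D|$.

*Proof.* The automaton simulates $\mathcal D$ and keeps a *mode* in $\{\bot,2,4,\ldots,2d+2\}$. It chooses the initial mode freely and may change it at most $J+4$ times. In mode $\bot$, no state is accepting. In mode $c$, priorities above $c$ are forbidden and priority $c$ is accepting. This automaton accepts exactly the words satisfying $\phi$.

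Put $M=(2K)!$ and $Z=K^2M$. Any walk in $\Gamma$ with at least $Z$ steps can be shortened by exactly $M$ steps without changing its ends. Indeed, $KM$ consecutive pieces of $K$ steps each contain a closed subwalk. At least $M$ of these subwalks have the same length $\ell\le K$, and we delete $M/\ell$ of them.

Fix $\mathcal R$ and an optimal trajectory, viewed in $\Gamma$. It has at most $K$ *stretches*, that is, maximal time intervals spent in one strongly connected component. Some group of at most $J$ consecutive stretches carries a fraction at least $1/\lceil K/J\rceil$ of its reward. Fix an integer $r\ge2$, and modify the trajectory as follows.

*Before the group.* If this part has at most $K$ steps, keep it, in mode $\bot$. Otherwise, it contains a simple cycle within its first $K$ steps, starting at a vertex $z$. Shorten the part after $z$ by multiples of $M$, until it has fewer than $Z$ steps. Restore the original length by repeating the cycle at $z$. Use the largest priority of the cycle as the mode during these repetitions, and mode $\bot$ before and after them.

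*After the group.* If the group ends, move to a simple cycle within $K$ steps, in mode $\bot$. Then repeat this cycle forever, with its largest priority as the mode.

*Within the group.* A stretch in a component with no cycle lasts one step and gets mode $\bot$. Every other stretch gets as its mode the largest priority of its component, which is even.

Consider the time windows $[aZ,(a+1)Z]$. Choose a residue class of $a$ modulo $r$ whose window interiors carry at most $1/r$ of the group's reward. Shorten by $M$ steps each chosen window that lies within one stretch of the group. Restore its length by repeating, at its first vertex, a closed walk through a vertex of the largest priority in the component. Such a walk exists with length at most $2K$, so its length divides $M$.

The new trajectory has a run with at most $J+5$ intervals of constant mode. None of them contains more than $(r+2)Z$ consecutive non-accepting times. By Lemma III.1(2), the trajectory is admitted at horizon $(J+5)(r+2)Z+1$, which does not depend on $\mathcal R$. It retains a fraction at least $1-1/r$ of the group's reward. Let $r\to\infty$. ∎

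**Theorem IV.6 (Share of the reward).** If $d(\phi)\ge1$, there is a constant $C=C(\phi)$ such that, for all $m\ge C$ and $k\geq1$,
$$\frac1C\min\Big\{1,\frac mk\Big\}\ \le\ \rho_\phi(m,k)\ \le\ C\,\frac mk .$$
Moreover, $\rho_\phi(m,k)=1$ when $m\ge Ck$. The upper bound holds for any timely sets in place of the admitted trajectories.

*Proof.* For the upper bound, apply Lemma IV.4 with the largest $L$ allowed by $k$, and use $\mu\le m$. The bound is trivial for $k\le C$. For the lower bound, apply Lemma IV.5 with the largest $J$ allowed by $m$. If $m\ge Ck$, we can take $J=K$. ∎

Thus, for $d\ge2$, there are two different thresholds. Order $k$ states are necessary and sufficient for the loss to vanish as the horizon grows. Order $k\log^{d-1}k$ states are necessary and sufficient for it to be zero at a finite horizon.

### C. Recurrence formulas

When $d=0$, a deterministic automaton excludes nothing. We show that no translation of singly exponential size can replace it, even approximately.

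Let $\Pi=\{b_1,\ldots,b_n,\mathtt{mark}\}$, and call the values of $b_1,\ldots,b_n$ the *address*. Define
$$\phi_n=\bigvee_{i}\big(\mathsf{GF}\,b_i\wedge\mathsf{GF}\,\neg b_i\big)\ \vee\ \mathsf F\Big(\mathtt{mark}\wedge\bigwedge_i(b_i\leftrightarrow\mathsf{FG}\,b_i)\Big).$$
This formula has size $O(n)$. It says that, if the address is eventually constant, then that address is marked at some time.

**Theorem IV.7 (A doubly exponential bound).** The formula $\phi_n$ has a deterministic Büchi automaton with $2^{2^n+n+1}$ states. However, for $1\le J<2^n$ and every $m$ for which $\phi_n$ has an automaton with at most $m$ states,
$$\rho_{\phi_n}(m,2J)\le\frac{\log_2m}{J\,(n-\log_2J)}.$$
The bound holds for any timely sets. In particular, a share $\varepsilon$ on all correct plants with at most $2^n$ states requires $m\ge2^{\varepsilon2^{n-1}}$.

*Proof.* A deterministic automaton stores the set of marked addresses, the last address and one flag. It raises the flag, and is accepting, when the address changes or belongs to the stored set.

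For a set $S$ of $J$ addresses, let $\mathcal T_S$ be a row of $2J$ states. The first $J$ states list $S$ with marks. The last $J$ states list $S$ without marks, and each of them has a self-loop. This plant is correct.

For a state $s$ of $\mathcal B$, let $E(s)$ be the set of addresses $x$ such that $\mathcal B$ accepts from $s$ some mark-free word whose address is eventually $x$. If $s$ can be reached by reading the first $J$ observations of $\mathcal T_S$, then $E(s)\subseteq S$.

Place $W$ rewards on each loop as in Lemma IV.4. Consider a member of the timely set that is in the automaton state $s$ after the marked prefix. If it collects more than $m$ rewards at address $x$, its run has a cycle through an accepting state while reading $x$. Hence $x\in E(s)$. Its reward is therefore at most $|E(s)|W+Jm$.

Let $\lambda(S)$ be the largest size of a set $E(s)$ contained in $S$, or zero if there is none. Letting $W\to\infty$ shows that the share on $\mathcal T_S$ is at most $\lambda(S)/J$.

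Put $\lambda=\min_S\lambda(S)$. A fixed set with at least $\lambda$ elements is contained in at most a fraction $(J/2^n)^\lambda$ of all sets $S$. Therefore $m(J/2^n)^\lambda\ge1$, which gives the bound. For the last claim, take $J=2^{n-1}$. ∎

### D. Discussions

One could check whether the plant is correct and then switch the constraints off. This does not remove the obstruction. Consider the fixed plant that spells $u$ and then arbitrary blocks, which is not correct. Each graph $G_d$ of Sec. IV-A is a correct supervisor for it, with $\delta_1\cdots\delta_d$ memory states that are updated after each block.

The proofs of Thm. III.4 and Lemma IV.1 use only words of this plant and runs on them. Hence even an automaton designed for this one plant needs $\Omega(k\log^{d-1}k)$ states to admit the behaviors of all correct supervisors with $k$ memory states.

The positive results describe feasible trajectories, and do not assert that the reward-maximizing rule of [1] selects them. In Thm. IV.3 the runs are deterministic, so a controller that knows its next $N$ plant states can compute the required plans. Lemma IV.5 chooses its trajectory in hindsight and uses a very long horizon.

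## V. Case Study

Consider the task $\phi=\mathsf{FG}\,\mathtt{dock}$. Its usual automaton has a waiting state and an accepting state that reads only $\mathtt{dock}$. Condition (1) holds with $u=c_0=\{\mathtt{dock}\}$ and $c_1=\emptyset$, and the block graph has one live component.

With $L=50$, Lemma IV.4 gives a one-way corridor with 100 states and 50 docks at which the robot can wait. Every trajectory satisfies $\phi$. Yet the constraints retain a share of at most $2\%$, for every horizon and every choice of weights. They allow a long wait only after the automaton has declared the current dock to be the final one. An unconstrained robot that advances after collecting $W$ rewards at each dock is correct and collects all the rewards in that lemma.

Next, consider $d$ fairness requirements,
$$\psi_d=\bigwedge_{a=1}^d\big(\mathsf{GF}\,\mathtt{req}_a\rightarrow\mathsf{GF}\,\mathtt{ack}_a\big).$$
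The one-letter words $u=c_0=\emptyset$, $c_{2a-1}=\{\mathtt{req}_a\}$ and $c_{2a}=\{\mathtt{ack}_1,\ldots,\mathtt{ack}_a\}$ satisfy (1), so the index is at least $d$.

Conversely, take any words satisfying (1). Repeating $c_0\cdots c_{2a-1}$ violates some requirement. If $c_{2a}$ exists, it must acknowledge that requirement, so different values of $a$ violate different requirements. The index is therefore exactly $d$. By Thm. IV.3, a fixed number $d$ of fairness requirements needs $\Theta(k\log^{d-1}k)$ automaton states before the constraints leave all correct plants with $k$ states unrestricted.

## VI. Conclusion and Final Remarks

We determined, for every LTL formula and up to constants depending on it, how large the Büchi automaton must be for the energy constraints to exclude nothing on correct plants. We also determined the worst-case share of the reward that a smaller automaton retains when the formula is not a recurrence formula. A single automaton suffices for all correct plants exactly for the recurrence formulas, and even then it may have to be doubly exponential. Longer horizons, other energy functions and finite preview do not overcome these limits while the controller follows a run of the same automaton.

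It remains open how short the horizon in Lemma IV.5 can be made, and what the leading constant in Thm. IV.3 is for a given formula.

## References

[1] X. Ding, M. Lazar and C. Belta, "Receding horizon temporal logic control for finite deterministic systems," arXiv:1203.2860, 2012.

[2] X. Ding, C. Belta and C. G. Cassandras, "Receding horizon surveillance with temporal logic specifications," *IEEE CDC*, 2010.

[3] M. Svoreňová, J. Tůmová, J. Barnat and I. Černá, "Attraction-based receding horizon path planning with temporal logic constraints," arXiv:1208.5855, 2012.

[4] M. Cai, H. Peng, Z. Li, H. Gao and Z. Kan, "Receding horizon control based online motion planning with partially infeasible LTL specifications," arXiv:2007.12123, 2020.

[5] L. H. Landweber, "Decision problems for ω-automata," *Mathematical Systems Theory*, vol. 3, 1969.

[6] K. Wagner, "On ω-regular sets," *Information and Control*, vol. 43, 1979.

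[7] D. Niwiński and I. Walukiewicz, "Relating hierarchies of word and tree automata," *STACS*, 1998.

[8] J. Bernet, D. Janin and I. Walukiewicz, "Permissive strategies: from parity games to safety games," *RAIRO Theoretical Informatics and Applications*, vol. 36, 2002.

[9] M. Jurdziński and R. Lazić, "Succinct progress measures for solving parity games," *LICS*, 2017.

[10] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić and P. Parys, "Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games," *SODA*, 2019.

[11] T. Colcombet, N. Fijalkow, P. Gawrychowski and P. Ohlmann, "The theory of universal graphs for infinite duration games," *Logical Methods in Computer Science*, vol. 18, 2022.

[12] R. Dimitrova, B. Finkbeiner and H. Torfah, "Approximate automata for omega-regular languages," *ATVA*, 2019.

[13] O. Kupferman and M. Y. Vardi, "From linear time to branching time," *ACM Transactions on Computational Logic*, vol. 6, 2005.
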